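\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,titlesec}
\usepackage{hyperref}
\titleformat*{\section}{\large\bfseries}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\title{Strong consistency of\\ median modified lattice rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many random shifts the median of a lattice rule needs in order to converge almost surely for every square integrable function. For Korobov rules whose number of points $N$ is a power of two the threshold is $2\log^*N$ in every dimension $d\geq2$, where $\log^*$ is the iterated logarithm. That is, $k(N)$ shifts suffice for all equidistributed sequences of such rules if and only if $\liminf k(N)/\log^*N>2$. A bounded number of shifts fails for almost every choice of the multipliers, even for an indicator function. With one arbitrary generating vector for each power of two and $d\geq4$ the right order is $\log\log\log N$, and with one prime $N$ in each dyadic range it is $\log\log N$.
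\end{abstract}

\textbf{Classification:} 65C05; 65D30; 60F15; 42B25.

\section{Introduction}

Randomly shifted lattice rules are a standard tool for computing
\[
I(f)=\int_{[0,1]^d}f(x)\,{\rm d}x .
\]
We identify $[0,1)$ with $\T=\R/\Z$, abbreviate $L^p=L^p(\T^d)$ and write $|E|$ for the Lebesgue measure of a set $E$. Given $N\geq2$ and $z\in\Z^d$ with first component $1$, the \emph{lattice rule} with $N$ points and generating vector $z$ is
\[
Q_{z,N}f(x)=\frac1N\sum_{j=0}^{N-1}f\Big(x+\frac{jz}{N}\Big),\qquad x\in\T^d .
\]
Evaluating it at a uniformly distributed shift gives its Cranley-Patterson rotation \cite{CP}. If $z=(1,a,\dots,a^{d-1})$ we speak of a \emph{Korobov rule} with multiplier $a$. For $d=2$ every rule is of this form. The operator $Q_{z,N}$ keeps the Fourier coefficients $\hat f(h)$ with $h$ in
\[
\Lambda(z,N)=\{h\in\Z^d\colon h\cdot z\equiv0 \bmod N\}
\]
and deletes all others.

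We call a sequence of rules $Q_n=Q_{z_n,N_n}$ \emph{admissible} if each $h\neq0$ belongs to only finitely many of the sets $\Lambda_n=\Lambda(z_n,N_n)$. By Weyl's criterion this means that the point sets become equidistributed, and it forces $N_n\to\infty$. Hofstadler and Rudolf \cite[Theorem~2.1 and Example~2.8]{HR} showed that the rotated rules then converge in mean and in probability for every $f\in L^1$.

The same paper obtains almost sure convergence by passing to the median of a fixed number of independent copies of a method. For lattice rules this means that we draw independent uniform shifts $U_1,U_2,\dots$, keep them for all $n$, and set
\[
S_{n,k}f=\med\{Q_nf(U_1),\dots,Q_nf(U_k)\}.
\]
Throughout, the number of shifts is odd. However, \cite[Proposition~3.4]{HR} assumes that the variance is at most $c\norm f_2^2/n$. No sequence of lattice rules satisfies this, since each $Q_n$ leaves some non-constant function unchanged. We therefore ask whether the median also works here, and more precisely, how many shifts $k_n$ are needed for the strong law of large numbers (SLLN)
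\begin{equation}\label{eq:slln}
\P\Big[\lim_{n\to\infty}S_{n,k_n}f=I(f)\Big]=1 .
\end{equation}

For Korobov rules with $2^m$ points no fixed number is enough, but the necessary growth is extremely slow. Let $\log$ be the logarithm to base two, and let $\log^*x$ be the number of times $\log$ must be applied to $x$ to obtain a value at most $1$. For instance, $\log^*x\leq5$ for $x\leq2^{65536}$. Our main result, Corollary~\ref{cor:main}, says that for $d\geq2$ a number of shifts $k(N)$ yields \eqref{eq:slln} for all admissible sequences of such rules and all $f\in L^2$ if and only if
\[
\liminf_{m\to\infty}\frac{k(2^m)}{\log^*2^m}>2 .
\]
The criterion does not depend on $d$, and it remains the same if only indicator functions are admitted.

Other classes of rules behave differently. The following table refers to sequences with one rule in each dyadic range of sizes. It lists the order of $k_n$ which is sufficient, and cannot be lowered, if \eqref{eq:slln} is to hold for all admissible sequences in the class and all $f\in L^2$.

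\begin{center}
\small
\begin{tabular}{lll}
\hline
rules & shifts & reference\\
\hline
nested point sets & $1$ & classical\\
Korobov, $N_n=2^n$, $d\geq2$ & $\log^*N_n$ & Theorems \ref{thm:kor}, \ref{thm:korlow}\\
arbitrary $z_n$, $N_n=2^n$, $d\geq4$ & $\log\log\log N_n$ & Theorems \ref{thm:gen}, \ref{thm:genlow}\\
$N_n\in(2^n,2^{n+1})$ prime & $\log\log N_n$ & Remark \ref{rem:log}, Proposition \ref{prop:prime}\\
\hline
\end{tabular}
\end{center}

Two points remain open. The examples that attain the constant $2$ use several multipliers of the same size. With exactly one Korobov rule per size we only show that the critical constant lies in $[1,2]$. Moreover, for arbitrary generating vectors and $d=3$ we only know that the order lies between those of the second and the third row.

We next compare these statements with earlier work. For $d=1$ and $k=1$ the problem is the almost everywhere convergence of Riemann sums. Jessen \cite{Jessen} proved it for nested point sets, and the reverse martingale theorem gives the first row of the table in any dimension. Rudin \cite{Rudin} showed that it fails along the primes for a bounded function; see \cite{Bourgain,DP,Karagulyan} for further developments. In dimension one, powers of two always give nested sets, so the divergence in the second and third row has a different, geometric origin. Owen and Rudolf \cite{OR} proved a SLLN for scrambled nets and pointed out that their approach does not cover shifted lattices. Medians of randomized quasi-Monte Carlo rules have been studied for their error rates under smoothness assumptions, see e.g.\ \cite{GL,PO}. For merely square integrable functions and non-nested rules, the best sufficient condition we know of is that $k_n$ has order $\log n$, which follows from \cite{HR} and a union bound. We are not aware of previous work on the minimal number of shifts in \eqref{eq:slln}.

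Several tools are borrowed. Organizing a set of directions as a tree, and building Kakeya sets by critical percolation on that tree, are ideas of Bateman and Katz \cite{BK} and Bateman \cite{Bateman}; for random Kakeya sets over $p$-adic fields see \cite{Caruso}. We also use the heavy path decomposition of Sleator and Tarjan \cite{ST}, iterated martingale inequalities as in \cite{DP}, and Dudley's chaining. What we add is an analysis of how many shifts can fail for one and the same rule. For Korobov rules each further failure costs one exponentiation.

Section~\ref{sec:upper} contains the sufficient conditions and Section~\ref{sec:lower} the matching counterexamples. Three standard inequalities are recalled in the appendix.

\section{Almost sure convergence with few shifts}\label{sec:upper}

We begin with Korobov rules. In this section $R_{a,m}$ denotes the Korobov rule with multiplier $a\in\Z$ and $2^m$ points.

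\begin{thm}\label{thm:kor}
Let $(Q_n)_{n\in\N}$ be an admissible sequence of Korobov rules such that every $N_n$ is a power of two. If $\liminf_{n\to\infty}k_n/\log^*N_n>2$, then \eqref{eq:slln} holds for every $f\in L^2$.
\end{thm}

The proof rests on a bound that is valid for all multipliers at once. A \emph{ball} of depth $j\geq0$ is a residue class $B=c+2^j\Z$. The balls form a binary tree with root $\Z$, and we write $B^+$ for the parent of $B\neq\Z$.

\begin{lem}\label{lem:tree}
Let $g\in L^2$ with $I(g)=0$ and set $K=2^{d+1}\sqrt{2d}\,\norm g_2$. For each $l\geq1$ there are a family $\B_l$ of disjoint balls and functions $Z_B\geq0$, $B\in\B_l$, such that
\begin{equation}\label{eq:Z}
\sum_{B\in\B_l}\norm{Z_B}_2^2\leq K^2,\qquad \sup_{B\in\B_l}\norm{Z_B}_2^2\leq2^{-l}K^2,
\end{equation}
and the following holds. For any $a\in\Z$ and $m\in\N$ there are $s\leq m+1$ and balls $B_1\supset\dots\supset B_s$ with $B_l\in\B_l$ and
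\begin{equation}\label{eq:dom}
|R_{a,m}g|\leq\sum_{l=1}^sZ_{B_l}\qquad\text{almost everywhere.}
\end{equation}
\end{lem}

\begin{proof}
For $h\in\Z^d$ let $P_h(X)=h_1+h_2X+\dots+h_dX^{d-1}$. For $h\neq0$ and a ball $B=c+2^j\Z$ let $2^{\gamma_h(B)}$ be the largest power of two dividing all coefficients of $P_h(c+2^jX)$. This does not depend on the choice of $c\in B$. Set $\gamma_0(B)=\infty$, and let $T_{B,m}$ be the Fourier projection onto $\{h\colon\gamma_h(B)\geq m\}$. If $B$ has depth $m$ and contains $a$, then $\gamma_h(B)\geq m$ just means that $2^m$ divides $P_h(a)$. In that case $T_{B,m}=R_{a,m}$.

First we show that for any family $\pi$ of balls that is totally ordered by inclusion, and any $\psi\in L^2$,
\begin{equation}\label{eq:path}
\Big\Vert\sup_{B\in\pi,\,m\in\N}|T_{B,m}\psi|\Big\Vert_2\leq2^d\norm\psi_2 .
\end{equation}
By monotone convergence we may assume that $\pi$ is finite, so that its members have a common element $c$. Write $P_h(c+X)=\sum_{i=0}^{d-1}(b_i\cdot h)X^i$ with $b_i\in\Z^d$. Let $A_{i,t}$ be the average over the subgroup of $\T^d$ generated by $2^{-t}b_i$, which is the projection onto $\{h\colon 2^t\mid b_i\cdot h\}$. If $B\in\pi$ has depth $j$, then $T_{B,m}$ is the product of the operators $A_{i,\max\{m-ij,0\}}$ for $0\leq i<d$. Hence $|T_{B,m}\psi|\leq M_0\cdots M_{d-1}\psi$, where $M_i\psi=\sup_{t\geq0}A_{i,t}|\psi|$. Now \eqref{eq:path} follows from Lemma~\ref{lem:doob}.

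Next we locate the balls at which $\gamma_h$ can change. Let $h\neq0$, let $B$ have depth $j\geq1$, take $c\in B$ and write
\[
P_h(c+2^{j-1}X)=2^{\gamma_h(B^+)}F(X),\qquad F(X)=\sum_iq_iX^i .
\]
Let $r_h(B)$ be the smallest $i$ for which $q_i$ is odd, that is, the multiplicity of the root $0$ of $F$ modulo $2$. It does not depend on $c\in B$. For the root put $r_h(\Z)=d$. If $B'$ and $B''$ are the children of $B$, then
\begin{equation}\label{eq:roots}
r_h(B')+r_h(B'')\leq r_h(B).
\end{equation}
To see this, divide $P_h(c+2^jX)$ by $2^{\gamma_h(B)}$ and reduce modulo $2$. The result is a non-zero polynomial, and $r_h(B')$, $r_h(B'')$ are the multiplicities of its roots $0$ and $1$. So it suffices to bound its degree by $r=r_h(B)$. This is clear for $B=\Z$. Otherwise $P_h(c+2^jX)$ is a power of two times $F(2X)$. In $F(2X)$ the coefficient of $X^r$ is an odd multiple of $2^r$, and all higher coefficients are divisible by $2^{r+1}$. This proves \eqref{eq:roots}. For $r=0$ it also shows that $\gamma_h(B)=\gamma_h(B^+)$. Together with \eqref{eq:roots} we obtain
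\begin{equation}\label{eq:const}
r_h(B)=0\quad\Longrightarrow\quad\gamma_h(C)=\gamma_h(B^+)\ \text{ for all balls } C\subset B .
\end{equation}

Now give each ball the weight $w(B)=\sum_{h\neq0}r_h(B)|\hat g(h)|^2$, and let $g_B$ be the projection of $g$ onto $\{h\neq0\colon r_h(B)\geq1\}$. Then $g_\Z=g$, $w(\Z)=d\norm g_2^2$ and $\norm{g_B}_2^2\leq w(B)$. Of the two children of a ball call one of maximal weight \emph{heavy} and the other one \emph{light}. The root counts as light. Let $\B_l$ consist of the light balls that are contained in exactly $l$ light balls, themselves included. The members of $\B_l$ are disjoint, and \eqref{eq:roots} gives
\[
\sum_{B\in\B_l}w(B)\leq w(\Z),\qquad \sup_{B\in\B_l}w(B)\leq2^{1-l}w(\Z).
\]
For a light ball $B$ let $\pi(B)$ consist of $B^+$ (if $B\neq\Z$), of $B$, of its heavy child, of the heavy child of that ball, and so on. Define
\[
Z_B=2\sup_{C\in\pi(B),\,m\in\N}|T_{C,m}g_B| .
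\]
By \eqref{eq:path} we have $\norm{Z_B}_2^2\leq4^{d+1}w(B)$, which yields \eqref{eq:Z}.

Finally, fix $a$ and $m$, and let $\Z=B_1\supset\dots\supset B_s$ be the light balls containing $a+2^m\Z$. Then $s\leq m+1$. Put $C_l=B_{l+1}^+$ for $l<s$ and $C_s=a+2^m\Z$, so that
\[
R_{a,m}g=T_{C_1,m}g+\sum_{l=2}^s(T_{C_l,m}-T_{C_{l-1},m})g .
\]
We have $C_l\subset B_l$ and $C_l\in\pi(B_l)$, and for $l\geq2$ also $C_{l-1}=B_l^+\in\pi(B_l)$. By \eqref{eq:const} we may replace $g$ by $g_{B_l}$ in the $l$-th term. Its absolute value is therefore at most $Z_{B_l}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kor}]
Let $\eps>0$, and let $g\neq0$ and $K$ be as in Lemma~\ref{lem:tree}. We claim that almost surely, for all sufficiently large $k$ and simultaneously for all $a$ and $m$,
\begin{equation}\label{eq:count}
\#\{i\leq k\colon|R_{a,m}g(U_i)|>2\eps\}\leq\frac{6K}{\eps}\,k+\log^*m .
\end{equation}
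Define $j$ by $2^{j-1}<k\leq2^j$. We split the sum in \eqref{eq:dom} into its head, where $l<8j$, and its tail, where $l\geq8j$.

For the head consider
\[
V_j=\sum_{l<8j}\ \sup_{B\in\B_l}\Big|2^{-j}\sum_{i\leq2^j}Z_B(U_i)-I(Z_B)\Big| .
\]
Bounding each supremum by the square root of the sum of squares, we get $\E V_j\leq8j2^{-j/2}K$ from \eqref{eq:Z}. Hence $V_j\to0$ almost surely. Moreover,
\[
\sum_{l\geq1}\sup_{B\in\B_l}I(Z_B)\leq K\sum_{l\geq1}2^{-l/2}<3K .
\]
So for large $j$, and for any choice of the balls $B_l$, the values of the head at $U_1,\dots,U_k$ add up to at most $3K2^j\leq6Kk$. At most $6Kk/\eps$ of them exceed $\eps$.

For the tail call $B\in\B_l$ \emph{bad for $i$} if $Z_B(U_i)>l^{-2}$. This has probability at most $l^4\norm{Z_B}_2^2$. Let $\Omega_l$ be the event that there are
\[
l'\in[l,2^{l/8}],\qquad\text{distinct } i,i'\leq2^{l/8},\qquad B\in\B_l,\ B'\in\B_{l'}\text{ with }B'\subset B,
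\]
such that $B$ is bad for $i$ and $B'$ is bad for $i'$. The ball $B'$ determines $B$, and $U_i$ and $U_{i'}$ are independent. Using the second bound of \eqref{eq:Z} for $B$ and the first one for $B'$, we find
\[
\P[\Omega_l]\leq2^{3l/8}\cdot l^42^{-l}K^2\cdot2^{l/2}K^2=K^4l^42^{-l/8}.
\]
By the Borel-Cantelli lemma, almost surely only finitely many $\Omega_l$ occur.

Let $j\geq8$ be so large that no $\Omega_l$ with $l\geq8j$ occurs and that $\sum_{l\geq8j}l^{-2}\leq\eps$. Suppose that for some $a$ and $m$ the tail exceeds $\eps$ at $r\geq1$ of the points $U_1,\dots,U_k$. For each of these $r$ indices choose $l\in[8j,s]$ such that $B_l$ is bad for it, and order the chosen numbers as $l_1\leq\dots\leq l_r$. Since $k\leq2^{l_t/8}$ and $\Omega_{l_t}$ does not occur, we have $l_{t+1}>2^{l_t/8}$. The numbers $x_t=l_t/16\geq4$ thus satisfy $x_{t+1}\geq2^{x_t}$ and $x_r\leq m$. It follows that $r\leq\log^*m$, and \eqref{eq:count} is proved.

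Now let $f\in L^2$. By assumption $k_n\to\infty$, and there is $\delta>0$ with $\log^*N_n\leq(1/2-\delta)k_n$ for large $n$. Write $f=\phi+g$ with a trigonometric polynomial $\phi$ such that $I(g)=0$ and $6K/\eps<\delta$. Admissibility gives $Q_n\phi=I(f)$ for large $n$, so we may assume $g\neq0$. By \eqref{eq:count}, almost surely for all large $n$ fewer than half of the values $Q_nf(U_i)$, $i\leq k_n$, differ from $I(f)$ by more than $2\eps$. Then $|S_{n,k_n}f-I(f)|\leq2\eps$. Letting $\eps$ tend to zero along a sequence finishes the proof.
\end{proof}

\begin{rem}
Since \eqref{eq:count} is uniform in $a$ and $m$, the exceptional null set in Theorem~\ref{thm:kor} can be taken to depend only on $f$. The admissible sequence of rules may even be selected after the shifts have been drawn.
\end{rem}

For arbitrary generating vectors we replace the tree by a bound on the metric entropy.

\begin{thm}\label{thm:gen}
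Let $(Q_n)_{n\in\N}$ be an admissible sequence of lattice rules such that every $N_n$ is a power of two. If $k_n\geq50d\log\log n$ for all large $n$, then \eqref{eq:slln} holds for every $f\in L^2$.
\end{thm}

\begin{proof}
We may assume $I(f)=0$ and $\norm f_2=1$. Put $X_n=Q_nf$ and let $\mu$ be the probability measure on $\Z^d$ with masses $|\hat f(h)|^2$. Then $\norm{X_n}_2\to0$ and $\norm{X_n-X_{n'}}_2^2=\mu(\Lambda_n\triangle\Lambda_{n'})$.

Any $d+1$ vectors in $\Z^d$ satisfy an integer relation in which some coefficient is odd. As $N_n$ is a power of two, the corresponding vector lies in $\Lambda_n$ whenever the other $d$ do. Hence the class of all $\Lambda_n$ has VC dimension at most $d$. Let $\eta_j=2^{-2^j}$. By Theorem~\ref{thm:haussler} there are sets $\mathcal X_j\subset\{X_n\colon n\in\N\}$ with $\#\mathcal X_j\leq C\eta_j^{-2d}$ such that each $X_n$ is within $L^2$-distance $\eta_j$ of some $X_{n,j}\in\mathcal X_j$. Here $C$ depends only on $d$. For $k\geq2$ let $j(k)$ be the smallest $j$ with $\eta_j\leq k^{-2}$. Then $\eta_{j(k)}>k^{-4}$ and $j(k)\leq\log\log k+2$. With $J_n=\max\{j(k_n),j(n)\}$ we decompose
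\[
X_n=X_{n,j(k_n)}+\sum_{j=j(k_n)}^{J_n-1}(X_{n,j+1}-X_{n,j})+(X_n-X_{n,J_n}).
\]
Fix $\eps>0$. We apply the Borel-Cantelli lemma to each of the three parts.

By Chebyshev's inequality and Lemma~\ref{lem:hoeffding}, the probability that some $X\in\mathcal X_{j(k)}$ satisfies $|X(U_i)|>\eps$ for more than $k(\norm X_2^2/\eps^2+1/8)$ indices $i\leq k$ is at most $Ck^{8d}e^{-k/32}$. This is summable in $k$, and $\norm{X_{n,j(k_n)}}_2\to0$. So almost surely, for large $n$ the first part exceeds $\eps$ in absolute value at no more than $k_n/4$ of the first $k_n$ shifts.

For fixed $j$ there are at most $C^2\eta_j^{-6d}$ different functions $Y=X_{n,j+1}-X_{n,j}$, and each satisfies $\P[|Y(U_i)|>\eta_j^{1/2}]\leq4\eta_j$. The probability that for one of them this happens at $12d+1$ indices $i\leq\eta_j^{-1/2}$ is at most
\[
C^2\eta_j^{-6d}\big(4\eta_j^{1/2}\big)^{12d+1}=C^24^{12d+1}\eta_j^{1/2},
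\]
which is summable in $j$. For $j\geq j(k_n)$ we have $k_n\leq\eta_j^{-1/2}$, and $\sum_{j\geq j(k_n)}\eta_j^{1/2}\to0$. So almost surely, for large $n$ the second part exceeds $\eps$ in absolute value at no more than $12d\,j(n)$ of the first $k_n$ shifts.

The third part exceeds $\eps$ in absolute value at one of these shifts with probability at most $k_n\eta_{J_n}^2/\eps^2\leq(n\eps)^{-2}$. Almost surely this happens only finitely often.

Altogether, for large $n$ the number of $i\leq k_n$ with $|X_n(U_i)|>3\eps$ is at most $k_n/4+12d(\log\log n+2)<k_n/2$. Hence $|S_{n,k_n}f|\leq3\eps$.
\end{proof}

\begin{rem}\label{rem:log}
For any admissible sequence, whatever its sizes, $k_n\geq c\log n$ with some $c>0$ gives \eqref{eq:slln} for all $f\in L^1$. Indeed, $\alpha_n=\P[|Q_nf(U_1)-I(f)|>\eps]$ tends to zero. By \cite[Lemma~3.1]{HR} we have $\P[|S_{n,k_n}f-I(f)|>\eps]\leq(4\alpha_n)^{k_n/2}$, and this is summable.
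\end{rem}

\section{Divergence with too few shifts}\label{sec:lower}

Our counterexamples are assembled from finite blocks of rules. Suppose that for every $\delta>0$ there are, arbitrarily far out in the sequence, a finite block and a set $E_\delta$ with $|E_\delta|\leq\delta$ such that, with probability at least $1-\delta$, we have $S_{n,k_n}\ind_{E_\delta}\geq c$ for some $n$ in the block. Take disjoint blocks for $\delta=2^{-j}$, $j\geq3$, and let $E$ be the union of the corresponding sets. The median is monotone, so the Borel-Cantelli lemma gives
\begin{equation}\label{eq:fail}
|E|\leq\frac14\qquad\text{and}\qquad\limsup_{n\to\infty}S_{n,k_n}\ind_E\geq c\quad\text{almost surely.}
\end{equation}
For $c>1/4$ this contradicts \eqref{eq:slln}.

Within a block we use the following device; a related transference for Riemann sums appears in \cite{Karagulyan}. Given finitely many rules $(z_n,N_n)_{n\in A}$, call $\omega\in\T^A$ a \emph{velocity} if there is $h\in\Z^d$ with $\omega_n=h\cdot z_n/N_n \bmod 1$ for all $n\in A$. The velocities form a group. A \emph{clock} with velocity $\omega$ is a Borel function $y\colon\T^d\to\T$ that is uniformly distributed under the Lebesgue measure and satisfies
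\[
y(x+z_n/N_n)=y(x)+\omega_n\qquad\text{for all }x\in\T^d,\ n\in A .
\]

\begin{lem}\label{lem:clock}
For any finite list of velocities, repetitions allowed, there are independent clocks with these velocities.
\end{lem}

\begin{proof}
Let the velocities be given by $h^{(1)},\dots,h^{(J)}$ and let $N$ be a common multiple of the $N_n$. Write $Nx=u+\xi$ with $u\in(\Z/N\Z)^d$ and $\xi\in[0,1)^d$. Take a measure preserving Borel map $\Psi\colon[0,1)^d\to\T^J$ and set $y_j(x)=h^{(j)}\cdot u/N+\Psi_j(\xi)$. Since $u$ and $\xi$ are independent, $(y_1,\dots,y_J)$ is uniformly distributed on $\T^J$. Adding $z_n/N_n$ to $x$ fixes $\xi$ and adds $Nz_n/N_n$ to $u$.
\end{proof}

Let $d\geq2$ and $D,\Delta\in\N$. A \emph{tree family} of depth $D$ and spacing $\Delta$ is a family of Korobov rules $Q_\theta$, $\theta\in\{0,1\}^D$, with $2^{v+s_\theta}$ points, where $v\geq D\Delta$ and $1\leq s_\theta\leq\Delta$, and with multipliers
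\begin{equation}\label{eq:family}
a_\theta\equiv1+\sum_{l=1}^D\theta_l2^{l\Delta}\pmod{2^{(D+1)\Delta}}.
\end{equation}
For $\Delta=1$ all rules have the same size, while for $\Delta=2^D$ the sizes can be distinct.

\begin{lem}\label{lem:kakeya}
For every integer $r\geq2$ there are integers $D'(r),D''(r)\geq r$ with
\[
\log^*D'(r)\leq r+\log^*r+O(1),\qquad\log^*D''(r)\leq2r+\log^*r+O(1)
\]
and the following property. For every tree family of depth $D'(r)$ and spacing $1$, and for every tree family of depth $D''(r)$ and arbitrary spacing, there is a Borel set $E$ with $|E|\leq1/r$ and
\[
\P\Big[\text{there is }\theta\text{ with }Q_\theta\ind_E(U_i)\geq\tfrac12\text{ for all }i\leq r\Big]\geq1-\frac1r .
\]
\end{lem}

\begin{proof}
We treat both cases together. Put $\rho(L)=L/2$ in the first case and $\rho(L)=\frac12\ln(1+L)$ in the second one.

The vector $h=(2^v,0,\dots,0)$ gives the velocity $(2^{-s_\theta})_\theta$. For a binary word $\nu$ of length $l-1<D$ let $c_\nu=1+\sum_{j<l}\nu_j2^{j\Delta}$. By \eqref{eq:family}, the vector $h=2^{v-l\Delta}(c_\nu,-1,0,\dots,0)$ gives a velocity that equals $-\theta_l2^{-s_\theta}$ at every $\theta$ extending $\nu$. Let $t$ and $y_\nu$ be independent clocks with these velocities. Put $\tau=\lfloor2t\rfloor/2$ in the first case and $\tau=t$ in the second one. In both cases a step of rule $\theta$ increases $\tau$ by $2^{-s_\theta}$ modulo $1$.

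For $e\in\{0,1\}$ call the edge from $\nu$ to the word $\nu e$ \emph{open} at $x$ if
\[
y_\nu(x)+e\,\tau(x)\in\Big[\frac e2,\frac{e+1}2\Big)\pmod 1 .
\]
If $\theta$ extends $\nu e$, this condition is invariant under the steps of rule $\theta$. Fix a word $\sigma$ of length at most $D-L$. Let $H$ be the set of those $x$ at which there is an open path from $\sigma$ to a word $\sigma'$ that is $L$ letters longer, and let $G=H\cap\{\tau\in[1/4,3/4)\}$. If $x\in H$ and $\theta$ extends such a $\sigma'$, then all nodes of $Q_\theta$ shifted by $x$ lie in $H$, and exactly half of them lie in $G$. Thus $Q_\theta\ind_G(x)=1/2$.

We now compare the measures of $G$ and $H$. Condition on $\tau$ and let $u\in[0,1/2]$ be its distance from $0$ in $\T$. Each edge is open with probability $1/2$, the two edges leaving a word are both open with probability $u$, and different words behave independently. The probability $q_l$ of an open path of length $l$ from a given word therefore satisfies $q_0=1$ and $q_{l+1}=q_l-uq_l^2$. Hence $1/q_{l+1}-1/q_l=u/(1-uq_l)\in[u,2u]$, and
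\[
\frac1{1+2uL}\leq q_L\leq\frac1{1+uL}.
\]
In the first case $u$ is uniform on $\{0,1/2\}$, so $|H|\geq1/2$ and $|G|\leq1/L$. In the second case $u$ is uniform on $[0,1/2]$, so $|H|\geq\ln(1+L)/L$ and $|G|\leq2/L$. In both cases $|G|\leq|H|/\rho(L)$.

Repeat this construction with $\lceil\ln(r^2)/|H|\rceil$ independent systems of clocks, and let $E_\sigma$ be the union of the resulting sets $G$. Then
\[
|E_\sigma|\leq\frac{1+\ln(r^2)}{\rho(L)}\leq\frac{r^2}{\rho(L)},
\]
and the union of the sets $H$ has measure at least $1-r^{-2}$. For every $x$ in this union there is an extension $\sigma'$ of $\sigma$ by $L$ letters such that $Q_\theta\ind_{E_\sigma}(x)\geq1/2$ for all $\theta$ extending $\sigma'$.

Now set $D_0=0$ and $D_i=D_{i-1}+L_i$ for $1\leq i\leq r$, where $L_i$ is the least integer with $\rho(L_i)\geq r^42^{D_{i-1}}$. The number $D_r$ is our $D'(r)$ or $D''(r)$, respectively. For each $i\leq r$ and each word $\sigma$ of length $D_{i-1}$ form $E_\sigma$ with $L=L_i$, and let $E$ be the union of all these sets. Then $|E|\leq r\cdot r^{-2}$. Starting from the empty word, use $x=U_1$ to extend it to length $D_1$, then $x=U_2$ to extend the result to length $D_2$, and so on. The word reached before step $i$ is independent of $U_i$, so each step fails with probability at most $r^{-2}$. If no step fails, the final word $\theta$ has the required property.

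It remains to estimate $D_r$. We have $D_1\geq2r^4$ and $\log^*(4D_1)\leq\log^*r+O(1)$. Let $i\geq2$ and $b=D_{i-1}\geq2r^4$. In the first case $D_i\leq b+b2^b$, whence $4D_i\leq2^{4b}$. In the second case $D_i\leq b+\exp(b2^b)$, whence $4D_i\leq2^{2^{4b}}$. So each step increases $\log^*(4D_i)$ by at most one or two, respectively.
\end{proof}

\begin{thm}\label{thm:korlow}
Let $d\geq2$.
\begin{enumerate}[(a)]
\item Suppose that $\liminf_{m\to\infty}k(2^m)/\log^*2^m\leq2$. Then there are an admissible sequence of Korobov rules, with odd multipliers and every $N_n$ a power of two, and a Borel set $E$ such that \eqref{eq:fail} holds with $k_n=k(N_n)$ and $c=1/2$.
\item Let $Q_n$ be the Korobov rule with $2^n$ points and multiplier $a_n$, where the $a_n$ are drawn independently and uniformly from the odd numbers below $2^n$. For almost every $(a_n)_{n\in\N}$ the sequence is admissible, and there is a Borel set $E$ such that \eqref{eq:fail} holds with $c=1/2$ whenever $\limsup_{n\to\infty}k_n/\log^*N_n<1$.
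\end{enumerate}
\end{thm}

\begin{proof}
(a) Fix $\delta\in(0,1)$. There are arbitrarily large $m$ for which $k=k(2^m)$ and $\ell=\log^*2^m$ satisfy $k\leq(2+\delta/2)\ell$. Put $r=\lceil(1-\delta/8)\ell\rceil$ and $D=D'(r)$. For large $m$ we have $\log^*D<\ell-2$, and hence $D\leq\log m$. The rules with $2^m$ points and multipliers
\[
a_\theta=1+\sum_{l=1}^D\theta_l2^l+2^{D+1}
\]
then form a tree family of spacing $1$. They will be our block. Let $E_1$ be the set from Lemma~\ref{lem:kakeya}, and let $E_2$ be the set of all $x$ for which the fractional part of $2^mx_1$ is less than $\delta$. Every rule of the block leaves $\ind_{E_2}$ unchanged, and $|E_1\cup E_2|\leq2\delta$ for large $m$.

With probability tending to one as $m\to\infty$, the event in Lemma~\ref{lem:kakeya} occurs and at least $\delta r/2$ of the points $U_{r+1},\dots,U_{2r}$ lie in $E_2$. Take $\theta$ as in that event. If $k<2r$, then $Q_\theta\ind_{E_1\cup E_2}(U_i)\geq1/2$ for a majority of the indices $i\leq k$. If $k\geq2r$ the same is true, because
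\[
(1+\delta/2)r\geq(1+\delta/2)(1-\delta/8)\ell>(1+\delta/4)\ell\geq k/2 .
\]
Concatenating such blocks with $\delta\to0$ and $m\to\infty$ gives \eqref{eq:fail}. Along the blocks $D\to\infty$ and $2^{D+1}<a_\theta<4m$. For fixed $h\neq0$ we thus eventually have $0<|h_1+h_2a_\theta+\dots+h_da_\theta^{d-1}|<2^m$, so the sequence is admissible.

(b) Fix $h\neq0$ and factor $h_1+h_2X+\dots+h_dX^{d-1}$ over an algebraic closure of the $2$-adic numbers. If $n$ is large and the value at $a$ is divisible by $2^n$, then $a$ has $2$-adic distance $O(2^{-n/d})$ from one of the fewer than $d$ roots. For $a=a_n$ this has probability $O(2^{-n/d})$, with constants depending on $h$ and $d$. By the Borel-Cantelli lemma the sequence is almost surely admissible.

For $r\geq2$ put $D=D''(r)$ and $\Delta=2^D$, and fix a bijection $\theta\mapsto s_\theta$ onto $\{1,\dots,\Delta\}$. If $v\geq(D+1)\Delta$, the rules with indices $v+1,\dots,v+\Delta$ form a tree family with probability at least $p=2^{-(D+1)\Delta^2}$. Among $r/p$ consecutive disjoint windows of this kind, one does so with probability at least $1-e^{-r}$. Hence, for almost every $(a_n)_{n\in\N}$ and all large $r$, there is such a family whose indices satisfy
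\[
r\leq n\leq(D+1)\Delta+r\Delta/p .
\]
For these indices $\log^*N_n\leq\log^*D+O(1)\leq2r+\log^*r+O(1)$. By the assumption on $k_n$ we get $k_n<2r$ throughout the family when $r$ is large. The first $\min\{r,k_n\}$ shifts are then a majority. So these families, with the sets from Lemma~\ref{lem:kakeya}, are blocks as required for \eqref{eq:fail}. The sets do not depend on $(k_n)_{n\in\N}$.
\end{proof}

Theorems~\ref{thm:kor} and \ref{thm:korlow}(a) combine to the announced characterization.

\begin{cor}\label{cor:main}
Let $d\geq2$, let $k(\cdot)$ assign an odd number to each power of two, and use $k_n=k(N_n)$ shifts. The following three conditions are equivalent.
\begin{enumerate}[(i)]
\item We have $\liminf_{m\to\infty}k(2^m)/\log^*2^m>2$.
\item The SLLN \eqref{eq:slln} holds for every $f\in L^2$ and every admissible sequence of Korobov rules whose sizes are powers of two.
\item The SLLN \eqref{eq:slln} holds for every indicator function of a Borel set and every such sequence.
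\end{enumerate}
\end{cor}

The Korobov structure is essential in Theorem~\ref{thm:kor}. Without it, the order in Theorem~\ref{thm:gen} is the correct one.

\begin{thm}\label{thm:genlow}
Let $d\geq4$. There are an admissible sequence of lattice rules with $N_n=2^n$, whose generating vectors have odd components, and a function $f\in L^2$ with the following property. If $k_n\leq\frac45\log\log n$ for all large $n$, then $\limsup_{n\to\infty}S_{n,k_n}f=\infty$ almost surely.
\end{thm}

\begin{proof}
For $r\in\N$ set $D_0=0$, $L_i=4D_{i-1}+2r$ and $D_i=D_{i-1}+L_i$. Put $D=D_r=r(5^r-1)/2$ and $v=4^D$. The $r$-th block consists of the indices $2v<n\leq3v$, and these blocks are disjoint. Label the indices of the block by the pairs $(a,b)\in\{0,\dots,2^D-1\}^2$ and require
\begin{equation}\label{eq:z}
(z_{n,2},z_{n,3},z_{n,4})\equiv(1,1,1)+2^{n-v-D}(1,a,b)\pmod{2^{n-v}}.
\end{equation}
This is compatible with admissibility. Indeed, choose $z_{n,2},\dots,z_{n,d}$ independently and uniformly among the odd residues modulo $2^n$, subject to \eqref{eq:z} where it applies. For $n\geq2$ each component has at least $2^{n/3}$ possible values. If $h_j\neq0$ for some $j\geq2$, then $h\in\Lambda_n$ has probability at most $|h_j|2^{-n/3}$. Any other $h\neq0$ lies outside $\Lambda_n$ for large $n$. So almost every choice is admissible, and we fix one.

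Consider the $r$-th block, and let $e_j$ denote the unit vectors. The vectors $h=2^v(e_j-e_1)$ for $j=2,3,4$ give the velocities $2^{-D}$, $a2^{-D}$ and $b2^{-D}$. For $i\leq r$ and $\alpha,\beta\in\{0,\dots,2^{D_{i-1}}-1\}$ we can therefore take independent clocks $t,y,y'$ with velocities $2^{-L_i}$, $(a-\alpha)2^{-D_i}$ and $(b-\beta)2^{-D_i}$. With $q=2^{L_i}$ define
\[
\xi=(\lfloor qt\rfloor,\lfloor qy\rfloor,\lfloor qy'\rfloor)\in(\Z/q\Z)^3,\qquad
f_{i,\alpha,\beta}=q\,\ind_{\{\xi\in\{(0,0,0),(1,0,0)\}\}} .
\]
Then $\norm{f_{i,\alpha,\beta}}_2=\sqrt{2/q}$. A rule whose label satisfies
\begin{equation}\label{eq:label}
(a,b)\equiv(\alpha,\beta)+2^{D_{i-1}}(u,u')\pmod{2^{D_i}}
\end{equation}
moves $\xi$ in steps of $(1,u,u')$. Given any $x$, one of the points $(0,0,0)$ and $(1,0,0)$ differs from $\xi(x)$ by an odd, hence invertible, residue in the first coordinate. So $u$ and $u'$ can be chosen such that this point is visited once in every $q$ steps. Then $Q_nf_{i,\alpha,\beta}(x)\geq1$ for all rules satisfying \eqref{eq:label}.

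Let $f_r$ be the sum of all $f_{i,\alpha,\beta}$. Use $x=U_1$ to choose $(a,b)$ modulo $2^{D_1}$, then $x=U_2$ to refine the choice modulo $2^{D_2}$, and so on. This produces an index $n$ in the block with $Q_nf_r(U_i)\geq1$ for all $i\leq r$. Moreover,
\[
\norm{f_r}_2\leq\sum_{i=1}^r4^{D_{i-1}}\sqrt2\,2^{-L_i/2}=\sqrt2\,r2^{-r},
\]
so that $f=\sum_{r\geq1}rf_r$ belongs to $L^2$. In the $r$-th block $\log\log n\leq r\log5+O(\log r)$. Since $\frac45\log5<2$, we have $k_n<2r$ there for large $r$. Consequently $S_{n,k_n}f\geq r$ for some $n$ in the block.
\end{proof}

For prime sizes the simple bound of Remark~\ref{rem:log} cannot be improved. This extends Rudin's example \cite{Rudin} to medians, by a Gaussian construction in the spirit of \cite{Bourgain}.

\begin{prop}\label{prop:prime}
Let $(Q_n)_{n\in\N}$ be any sequence of lattice rules with pairwise coprime $N_n$, and let $k_n=o(\log n)$. Then \eqref{eq:fail} holds with $c=1/3$ for some Borel set $E$.
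\end{prop}

\begin{proof}
Consider the block $A=\{M+1,\dots,2M\}$. For $J\subset A$, the vector with entries $0$ for $n\in J$ and $1/N_n$ for $n\notin J$ is a velocity by the Chinese remainder theorem. Take independent clocks $y_J$ with these velocities and $y_J'$ with velocity zero. The functions $G_J=\sqrt{-2\ln y_J'}\,\cos(2\pi y_J)$ are independent standard Gaussian variables. By orthogonality, so are
\[
Z=2^{-M/2}\sum_JG_J,\qquad W_n=2^{-M/2}\Big(\sum_{J\ni n}G_J-\sum_{J\not\ni n}G_J\Big),\quad n\in A .
\]
Along the nodes of rule $n$ we have
\[
Z(x+jz_n/N_n)=\tfrac12\big(Z(x)+W_n(x)\big)+b\cos(\varphi+2\pi j/N_n),
\]
where $b\geq0$ and $\varphi$ do not depend on $j$. The cosine is non-negative for at least $\lfloor N_n/2\rfloor\geq N_n/3$ values of $j$. Given $\delta\in(0,1)$, choose $\lambda$ such that $E_\delta=\{Z>\lambda\}$ has measure $\delta$. Then $Q_n\ind_{E_\delta}\geq1/3$ wherever $W_n>2\lambda-Z$.

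Let $k=\max_{n\in A}k_n$ and condition on $Z(U_1),\dots,Z(U_k)$. The $M$ events that $W_n(U_i)>2\lambda-Z(U_i)$ for all $i\leq k$ are then independent. Each has probability $p=\prod_{i\leq k}\Phi(Z(U_i)-2\lambda)$, where $\Phi$ is the standard normal distribution function. We have $\E\ln(1/p)=C_\lambda k=o(\log M)$ with a finite constant $C_\lambda$. By Markov's inequality $\P[p\geq M^{-1/2}]\to1$ as $M\to\infty$. Hence one of the $M$ events occurs with probability tending to one, and \eqref{eq:fail} follows.
\end{proof}

\begin{rem}
It matters that the shifts are kept when $n$ grows. If they are redrawn independently for every $n$, then $k_n=o(\log n)$ fails for every sequence of lattice rules, even a nested one. Indeed, the set on which the fractional part of $N_1\cdots N_{2M}x_1$ is less than $\delta$ is invariant under all rules with $M<n\leq2M$. It contains all $k_n$ shifts of rule $n$ with probability $\delta^{k_n}=M^{-o(1)}$, independently for different $n$. This gives \eqref{eq:fail} with $c=1$.
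\end{rem}

\appendix
\section{Auxiliary results}

Averages over an increasing sequence of finite subgroups form a reverse martingale. Doob's maximal inequality, see e.g.\ \cite{Kallenberg}, therefore takes the following form.

\begin{lem}\label{lem:doob}
Let $\Gamma_0\subset\Gamma_1\subset\dots$ be finite subgroups of $\T^d$ and let $A_t\psi(x)$ be the average of $\psi$ over $x+\Gamma_t$. Then $\norm{\sup_tA_t|\psi|}_2\leq2\norm\psi_2$ for all $\psi\in L^2$.
\end{lem}

The proof of Theorem~\ref{thm:gen} uses Hoeffding's inequality \cite{Hoeffding} and Haussler's packing bound \cite{Haussler}.

\begin{lem}\label{lem:hoeffding}
If $Y$ is binomially distributed with parameters $k$ and $p$, then $\P[Y\geq k(p+t)]\leq e^{-2kt^2}$ for all $t>0$.
\end{lem}

A class $\mathcal C$ of sets has VC dimension at most $d$ if there is no set $F$ of $d+1$ points all of whose subsets are of the form $F\cap C$ with $C\in\mathcal C$.

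\begin{thm}[Haussler]\label{thm:haussler}
Let $\mu$ be a probability measure, let $\mathcal C$ be a class of measurable sets of VC dimension at most $d$, and let $0<\eta\leq1$. If $C_1,\dots,C_M\in\mathcal C$ satisfy $\mu(C_i\triangle C_j)\geq\eta$ for all $i\neq j$, then $M\leq e(d+1)(2e/\eta)^d$.
\end{thm}

\end{document}
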